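\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}

\title{A Label-Swap Proof of Asymptotic Normality\\ for Multisample Nearest Neighbor Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{Dunipace2022} that the within-group edge counts of a $k$-nearest neighbor graph are asymptotically jointly normal under the permutation null. Because every unit has exactly $k$ neighbors, each centered count is a sum of terms that change sign when two labels are swapped. This one identity yields the mean, the covariance, and the limit law. The proof needs no bootstrap null, conditioning step, higher moments, or quoted central limit theorem. It also replaces the usual bound on the in-degrees by the condition that they are $o(\sqrt N)$, which is necessary.
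\end{abstract}

\section{Introduction}\label{sec:intro}

A matched observational study is credible only if its treatment groups have similar covariate distributions. One check is to link each unit to its $k$ nearest neighbors and count the links that stay inside each group. If the neighbors of smokers are mostly other smokers, for instance, the matching has probably failed. \citet{Dunipace2022} builds tests for any number of treatments from these counts, extending the two-sample work of \citet{ChenSmall2020}. The $p$-values rest on Theorem~1 of the former paper, which gives the joint Gaussian limit of the counts when the labels are permuted at random.

The difficulty is that all permuted labels depend on one another, and earlier work handles this in three main ways. One is the method of moments, which requires control of moments of every order \citep{Henze1988,Pham1989,HuangSen2022}. Another is the general theory of doubly indexed permutation statistics, which splits the statistic into a linear and a degenerate part and analyzes both \citep{BarbourEagleson1986,Zhao1997}. The third draws the labels independently, applies a normal approximation bound for locally dependent sums, and then conditions on the group sizes \citep{ChenZhang2013,ChenFriedman2017,ZhuChen2021}. Dunipace takes this last route. It calls for moment calculations under two null distributions. It also conditions on an event of vanishing probability, a step that joint weak convergence does not justify by itself.

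The closest argument to ours that we know is that of \citet{Ghosh2026}. They swap two labels to obtain a two-sample limit theorem on graphs in which every in-degree and out-degree is one. They then apply the standard bound for exchangeable pairs, which requires the expected value of the statistic after the swap to be linear in its value before. That condition generally fails for a nearest neighbor count, since the in-degrees vary.

We use an antisymmetric function in place of linearity. This device is due to \citet{Stein1986}, and the form used here appears in \citet{Chatterjee2007}; see \citet{ChenRollin2010} and \citet{Dobler2020} for general frameworks. Finishing with a differential equation for the characteristic function is the idea of \citet{Tikhomirov1980}. We borrow these ideas but need none of the theorems in these works.

Our contribution has three parts. First, we observe that constant out-degree supplies an explicit antisymmetric function, a choice we have not seen elsewhere. Second, we derive the whole theorem from it, including the covariance matrix, using one mean and variance calculation, Taylor's formula, and L\'evy's continuity theorem. Third, we show that the condition on the in-degrees used in the proof cannot be weakened.

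Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:example} shows the idea on four points. Section~\ref{sec:results} states the results and Section~\ref{sec:summary} comments on them. All proofs are in Appendix~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

There are $N$ units in $G\ge2$ groups of sizes $n_1,\dots,n_G$. Put $\M_{ij}=1$ if unit $j$ is among the $k$ nearest neighbors of unit $i$, and $\M_{ij}=0$ otherwise. Thus $\M$ has zero diagonal and all row sums equal to $k$. Our results apply to any zero--one matrix with these two properties. Write
\[
d_j=\sum_i \M_{ij},\qquad w_{ij}=\M_{ij}+\M_{ji},\qquad \Delta=k+\max_j d_j .
\]
Then $\sum_m w_{jm}=k+d_j$, and every row or column sum of $\M$ or $w$ is at most $\Delta$. Let $J=\sum_{i<j}\M_{ij}\M_{ji}$ count the mutual neighbors, and let $S=\sum_j\binom{d_j}{2}$ count the pairs of edges that point to the same unit. In particular,
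\begin{equation}\label{eq:degrees}
\sum_j d_j=kN,\qquad \sum_j d_j^2=2S+kN,\qquad \sum_{i,j}\M_{ij}w_{ij}=kN+2J .
\end{equation}

The limiting regime is that of \citet{Dunipace2022}: $k\ge1$ and $G$ are fixed, $N\to\infty$, and
\begin{equation}\label{eq:regime}
n_g/N\to p_g\in(0,1),\qquad 2J/N\to c_1,\qquad 2S/N\to c_2<\infty .
\end{equation}
The last two limits define $c_1$ and $c_2$; \citet{Henze1988} studies these constants for random samples.

Under the permutation null, $\M$ is held fixed and the label vector $Z=(Z_1,\dots,Z_N)$ is uniform among those with the given group sizes. The labels are thus draws without replacement, and we have the following fact.
\begin{itemize}
\item[(F)] For fixed $r$, the joint law of the labels of $r$ distinct units does not depend on which units are chosen, and it converges to the law of $r$ independent draws from $(p_1,\dots,p_G)$.
\end{itemize}
With $I_i^g=\ind(Z_i=g)$, the counts and their standardized versions are
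\[
C_g=\sum_{i,j}\M_{ij}I_i^gI_j^g=\sum_{i<j}w_{ij}I_i^gI_j^g,
\qquad
U_g=\frac{C_g-\E C_g}{\sqrt{\var(C_g)}} .
\]

\section{Motivating example}\label{sec:example}

Place four units at $0,1,3,7$ on the line, and take $k=1$ and $n_1=n_2=2$. The edges are $1\to2$, $2\to1$, $3\to2$, and $4\to3$. Exchange a random member of group 1 with a random member of group 2. Given $C_1=0,1,2$, the new count has mean $11/12$, $1/2$, $1/4$, respectively, so linearity already fails. The usual repair is to track further statistics until it holds for a vector \citep{ReinertRollin2009}.

Instead, compare the neighbor that each unit chose with the average unit it could have chosen:
\[
\sum_{i,j}\M_{ij}\,I_i^1\Bigl(I_j^1-\frac13\sum_{l\ne i}I_l^1\Bigr)=C_1-\frac23 .
\]
The amount subtracted does not depend on the labels, because each of the two members of group 1 sends one edge and has one fellow member. The left side is a combination of the terms $I_i^1(I_j^1-I_l^1)$, and each of these changes sign when $j$ and $l$ trade labels. The in-degrees play no role, so the same reasoning applies in general.

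\section{Swaps, counts, and limits}\label{sec:results}

Let $Z^{jl}$ be $Z$ with entries $j$ and $l$ exchanged. For a function $F$ of the labels, put $\nabla_{jl}F=F(Z)-F(Z^{jl})$. Sums over $\T$ run over the triples
\[
\T=\{(i,j,l):\M_{ij}=1,\ l\ne i\},
\]
where $l=j$ is allowed.

\begin{lemma}\label{lem:swap}
Let $\mu_g=kn_g(n_g-1)/(N-1)$. For every complex-valued function $F$ of the labels,
\[
\E\bigl[(C_g-\mu_g)F\bigr]=\frac1{2(N-1)}\sum_{\T}\E\bigl[I_i^g(I_j^g-I_l^g)\,\nabla_{jl}F\bigr].
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{sec:proof_swap}. Taking $F=1$ shows that $\E C_g=\mu_g$. Taking $F=C_h$ will give the covariances, and taking $F$ to be a complex exponential will give the limit law.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Suppose that $\M$ is the $k$-nearest neighbor graph of distinct points in a fixed finite-dimensional normed space or, more generally, that $\Delta=o(\sqrt N)$. Then, under the permutation null,
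\[
(U_1,\dots,U_G)^\top\xrightarrow{\ \mathcal L\ }\N(\mathbf 0,\Omega),
\]
where $\Omega_{gg}=1$ and, for $g\neq h$,
\[
\Omega_{gh}=\frac{p_gp_h}{(1-p_g)(1-p_h)}\,\frac{c_1-c_2+k^2}{\sqrt{f_gf_h}},
\qquad
f_g=k+c_1+\frac{p_g}{1-p_g}(c_2+k-k^2).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{sec:proof_main}. This statement contains Theorem~1 of \citet{Dunipace2022}, whose proof uses the bound $\Delta=O(1)$ of \citet{BickelBreiman1983}.

For random covariates, it is enough that the hypotheses hold in probability. Indeed, every subsequence then has a further subsequence along which they hold almost surely. Hence the characteristic function of $(U_1,\dots,U_G)$ given $\M$ converges in probability to that of $\N(\mathbf 0,\Omega)$, and bounded convergence gives the unconditional limit as well.

The last result is not used in proving the theorem. It shows that, whatever distance defines the neighbors, our condition on $\Delta$ excludes only cases in which the conclusion is false.

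\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:regime}. If $U_1$ converges in law to $\N(0,1)$, then $\Delta=o(\sqrt N)$.
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:proof_sharp}. \citet{Athreya2026} find a similar obstruction from large stars when two labels are assigned independently with unequal probabilities.

\section{Summary and remarks}\label{sec:summary}

We proved joint normality of the nearest neighbor counts directly under the permutation null.

\paragraph{Findings} Lemma~\ref{lem:swap} reduces the central limit theorem to a weak law of large numbers for an average of functions of four labels. A weak law tolerates the dependence among permuted labels: fact (F) with $r\le8$ suffices, with no rate of convergence. This is why no transfer from a bootstrap null is needed. The limit of that average is the covariance matrix, so no separate moment calculation is needed either.

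\paragraph{Further research} Like the original theorem, ours keeps $k$ fixed. It therefore does not cover the choice $k=\lfloor0.1N\rfloor$ in Dunipace's simulations. Two-sample results for growing $k$ are given by \citet{ZhuChen2021} and, with Poisson sample sizes, by \citet{Athreya2026}. Lemma~\ref{lem:swap} is exact for every $k$, but using it on dense graphs would require finer estimates than those below.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{sec:proof_swap}

Each edge $(i,j)$ occurs in $N-1$ triples of $\T$, and each pair $(i,l)$ with $l\ne i$ occurs in $k$ triples. Therefore
\[
\sum_{\T}I_i^g(I_j^g-I_l^g)=(N-1)C_g-kn_g(n_g-1)=(N-1)(C_g-\mu_g).
\]
Fix a triple and write $A=I_i^g(I_j^g-I_l^g)$. Since $i\notin\{j,l\}$, replacing $Z$ by $Z^{jl}$ changes the sign of $A$. Since $Z^{jl}$ has the same law as $Z$, we get $\E[AF(Z)]=-\E[AF(Z^{jl})]$, that is, $\E[AF]=\frac12\E[A\,\nabla_{jl}F]$. Summing over $\T$ proves the lemma. \qed

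\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

The plan is to show that the averages
\[
V_{gh}=\frac1{2N(N-1)}\sum_{\T}I_i^g(I_j^g-I_l^g)\,\nabla_{jl}C_h
\]
converge to constants. Lemma~\ref{lem:swap} then becomes the differential equation of a Gaussian characteristic function.

\begin{lemma}\label{lem:lln}
Assume \eqref{eq:regime}, and put $s_{gh}=p_g\ind(g=h)-p_gp_h$. Then
\[
\E V_{gh}\to\Sigma_{gh}:=s_{gh}\,p_gp_h\,(c_2+k-k^2)+s_{gh}^2\,(k+c_1).
\]
If also $\Delta=o(\sqrt N)$, then $\var(V_{gh})\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Swapping the labels of $j$ and $l$ affects only the edges that join one of them to a third unit $m$, so
\begin{equation}\label{eq:grad}
\nabla_{jl}C_h=(I_j^h-I_l^h)\sum_{m\ne j,l}(w_{jm}-w_{lm})I_m^h .
\end{equation}
With $\psi_{ijlm}=I_i^g(I_j^g-I_l^g)(I_j^h-I_l^h)I_m^h\in[-1,1]$, this gives
\begin{equation}\label{eq:V}
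V_{gh}=\frac1{2N(N-1)}\sum_{\T}\ \sum_{m\ne j,l}(w_{jm}-w_{lm})\,\psi_{ijlm}.
\end{equation}

\emph{Mean.} Let $x=\E\psi_{1234}$ and $y=\E\psi_{1231}-x$. For independent labels, $(I_2^g-I_3^g)(I_2^h-I_3^h)$ has mean $2s_{gh}$. So (F) gives $x\to2s_{gh}p_gp_h$ and $y\to2s_{gh}^2$. In \eqref{eq:V}, when $l\neq j$, the variable $\psi_{ijlm}$ has mean $x+y\,\ind(m=i)$. The inner sum therefore has mean
\[
x(d_j-d_l)+y(w_{ij}-w_{il}),
\]
and this is trivially true when $l=j$ too. By \eqref{eq:degrees}, the sums of $d_j$, $d_l$, $w_{ij}$, and $w_{il}$ over $\T$ are $(N-1)(2S+kN)$, $(N-1)k^2N$, $(N-1)(kN+2J)$, and $2k^2N$. Hence
\[
\E V_{gh}=\frac x2\Bigl(\frac{2S}N+k-k^2\Bigr)+\frac y2\Bigl(k+\frac{2J}N-\frac{2k^2}{N-1}\Bigr)\to\Sigma_{gh}.
\]

\emph{Variance.} The coefficient of $\psi_{ijlm}$ in the double sum in \eqref{eq:V} is bounded in absolute value by the weight $\M_{ij}w_{jm}+\M_{ij}w_{lm}$. The total weight of all quadruples is
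\begin{equation}\label{eq:B}
B=N\sum_jd_j(k+d_j)+2k^2N^2=O(N^2).
\end{equation}
If any one of the four indices is held fixed, the total is at most $2N\Delta^2$: in each product, two of the remaining indices can be summed out as row or column sums, and the third takes $N$ values. So the quadruples that share a unit with a given quadruple have total weight at most $16\cdot2N\Delta^2$. For such pairs we bound the covariance of the $\psi$'s by 1. For pairs that share no unit, (F) bounds it uniformly by some $\varepsilon_N\to0$. Thus
\[
\var(V_{gh})\le\frac{32N\Delta^2B+\varepsilon_NB^2}{4N^2(N-1)^2}=O\Bigl(\frac{\Delta^2}N+\varepsilon_N\Bigr)\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Delta=o(\sqrt N)$. Fix $a\in\R^G$, write $\iota=\sqrt{-1}$, and put
\[
W=\frac1{\sqrt N}\sum_ga_g(C_g-\mu_g),\qquad \varphi(t)=\E e^{\iota tW},\qquad v=a^\top\Sigma a .
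\]
All error terms below are uniform in $t\in[0,1]$. By Taylor's formula,
\[
\nabla_{jl}e^{\iota tW}=e^{\iota tW}\bigl(1-e^{-\iota t\nabla_{jl}W}\bigr)=\iota t\,e^{\iota tW}\,\nabla_{jl}W+O\bigl((\nabla_{jl}W)^2\bigr).
\]
By \eqref{eq:grad}, $|\nabla_{jl}C_h|\le\sum_m(w_{jm}+w_{lm})\le2\Delta$. Hence $\sum_\T(\nabla_{jl}C_h)^2\le2\Delta B$, and \eqref{eq:B} gives $\sum_\T(\nabla_{jl}W)^2=O(\Delta N)$. Lemma~\ref{lem:swap} with $F=e^{\iota tW}$ now yields
\[
\varphi'(t)=\iota\E\bigl[We^{\iota tW}\bigr]
=-t\sum_{g,h}a_ga_h\E\bigl[V_{gh}\,e^{\iota tW}\bigr]+O\Bigl(\frac{\Delta}{\sqrt N}\Bigr)
=-tv\,\varphi(t)+o(1),
\]
where the last step uses $\E|V_{gh}-\Sigma_{gh}|\to0$ from Lemma~\ref{lem:lln}. So the derivative of $e^{vt^2/2}\varphi(t)$ tends to zero uniformly on $[0,1]$, and $\varphi(1)\to e^{-v/2}$. As $a$ was arbitrary, L\'evy's continuity theorem shows that the vector with entries $(C_g-\mu_g)/\sqrt N$ converges in law to $\N(\mathbf 0,\Sigma)$.

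To standardize, note that Lemma~\ref{lem:swap} gives $\E C_g=\mu_g$ and $\cov(C_g,C_h)/N=\E V_{gh}\to\Sigma_{gh}$. Substituting the values of $s_{gh}$,
\[
\Sigma_{gg}=p_g^2(1-p_g)^2f_g,\qquad \Sigma_{gh}=p_g^2p_h^2(c_1-c_2+k^2)\quad(g\ne h).
\]
Here $f_g\ge k>0$, because $c_2+k-k^2=\lim N^{-1}\sum_j(d_j-k)^2\ge0$. Hence $(U_1,\dots,U_G)$ has a centered Gaussian limit with covariances $\Sigma_{gh}/\sqrt{\Sigma_{gg}\Sigma_{hh}}=\Omega_{gh}$.

It remains to check that $\Delta$ is bounded for distinct points $X_1,\dots,X_N$ in a fixed finite-dimensional normed space, however ties are broken. We recall the classical cone argument \citep{Stone1977,BickelBreiman1983}. Split the unit sphere into finitely many pieces of diameter less than 1, say $\gamma$ of them. If $0<\|\xi\|\le\|\eta\|$ and the directions $\hat\xi=\xi/\|\xi\|$ and $\hat\eta=\eta/\|\eta\|$ lie in one piece, then
\[
\|\eta-\xi\|\le\|\eta\|-\|\xi\|+\|\xi\|\,\|\hat\eta-\hat\xi\|<\|\eta\| .
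\]
Suppose that $k+1$ units $i$ with $\M_{ij}=1$ had the directions of $X_i-X_j$ in one piece. The one farthest from $X_j$ would be strictly closer to the other $k$ than to $X_j$, a contradiction. Thus $d_j\le\gamma k$ for every $j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proof_sharp}

We use the theorem of \citet{Cramer1936}: if a sum of two independent random variables is normal, then each is normal or constant.

The limit $\var(C_1)/N\to\Sigma_{11}>0$ did not use any condition on $\Delta$, so $(C_1-\mu_1)/\sqrt N$ has a normal limit. By \eqref{eq:degrees} and \eqref{eq:regime}, $\Delta=O(\sqrt N)$. Suppose that $\Delta/\sqrt N\to\delta>0$ along a subsequence, and choose $u$ with $k+d_u=\Delta$. Write $C_1=C'+I_u^1H$, where $C'$ counts only the edges that avoid $u$ and $H=\sum_mw_{um}I_m^1$. We have $\E H=\Delta n_1/N$. The indicators are negatively correlated, so $\var(H)\le\sum_mw_{um}^2\le2\Delta$. Hence $H/\sqrt N\to\delta p_1$ in probability.

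Let $L$ be uniform on $\{1,\dots,N\}$ and independent of $Z$. Given $Z_u$, the other labels are in uniformly random order, and swapping positions $u$ and $L$ completes a uniform shuffle. So $Z^{uL}$ is independent of $Z_u$. Also $|C'(Z)-C'(Z^{uL})|\le k+d_L$, which has mean $2k$. Therefore
\[
\frac{C_1-\mu_1}{\sqrt N}=\frac{C'(Z^{uL})-\mu_1}{\sqrt N}+\delta p_1I_u^1+o_P(1),
\]
and the first two terms on the right are independent. The first is tight because the left side is, so it converges in law along a further subsequence. The normal limit then has an independent summand taking exactly two values, which contradicts Cram\'er's theorem. \qed

\begin{thebibliography}{99}

\bibitem[Athreya et~al.(2026)]{Athreya2026}
Athreya, S., Bhattacharya, B.~B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S., and Roy, E.~S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

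\bibitem[Barbour and Eagleson(1986)]{BarbourEagleson1986}
Barbour, A.~D. and Eagleson, G.~K. (1986). Random association of symmetric arrays. \emph{Stochastic Analysis and Applications} 4, 239--281.

\bibitem[Bickel and Breiman(1983)]{BickelBreiman1983}
Bickel, P.~J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Annals of Probability} 11, 185--214.

\bibitem[Chatterjee(2007)]{Chatterjee2007}
Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138, 305--321.

\bibitem[Chen and Friedman(2017)]{ChenFriedman2017}
Chen, H. and Friedman, J.~H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{Journal of the American Statistical Association} 112, 397--409.

\bibitem[Chen and Small(2020)]{ChenSmall2020}
Chen, H. and Small, D.~S. (2020). New multivariate tests for assessing covariate balance in matched observational studies. \emph{Biometrics}, doi:10.1111/biom.13395.

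\bibitem[Chen and Zhang(2013)]{ChenZhang2013}
Chen, H. and Zhang, N.~R. (2013). Graph-based tests for two-sample comparisons of categorical data. \emph{Statistica Sinica} 23, 1479--1503.

\bibitem[Chen and R\"ollin(2010)]{ChenRollin2010}
Chen, L.~H.~Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Cram\'er(1936)]{Cramer1936}
Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Mathematische Zeitschrift} 41, 405--414.

\bibitem[D\"obler(2020)]{Dobler2020}
D\"obler, C. (2020). Normal approximation via non-linear exchangeable pairs. arXiv:2008.02272.

\bibitem[Dunipace(2022)]{Dunipace2022}
Dunipace, E.~A. (2022). Graph-based tests for multivariate covariate balance under multi-valued treatments. arXiv:2207.10855.

\bibitem[Ghosh et~al.(2026)]{Ghosh2026}
Ghosh, A., Sherkar, V., Banerjee, B., and Ghosh, A.~K. (2026). High-dimensional two-sample testing: From optimal transport to optimal derangements. arXiv:2610.38519.

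\bibitem[Henze(1988)]{Henze1988}
Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Annals of Statistics} 16, 772--783.

\bibitem[Huang and Sen(2022)]{HuangSen2022}
Huang, Z. and Sen, B. (2022). A kernel measure of dissimilarity between $M$ distributions. arXiv:2210.00634.

\bibitem[Pham et~al.(1989)]{Pham1989}
Pham, D.~T., M\"ocks, J., and Sroka, L. (1989). Asymptotic normality of double-indexed linear permutation statistics. \emph{Annals of the Institute of Statistical Mathematics} 41, 415--427.

\bibitem[Reinert and R\"ollin(2009)]{ReinertRollin2009}
Reinert, G. and R\"ollin, A. (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. \emph{Annals of Probability} 37, 2150--2173.

\bibitem[Stein(1986)]{Stein1986}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, Hayward, CA.

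\bibitem[Stone(1977)]{Stone1977}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

\bibitem[Tikhomirov(1980)]{Tikhomirov1980}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Zhao et~al.(1997)]{Zhao1997}
Zhao, L., Bai, Z., Chao, C.-C., and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. \emph{Annals of Statistics} 25, 2210--2227.

\bibitem[Zhu and Chen(2021)]{ZhuChen2021}
Zhu, Y. and Chen, H. (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

\end{thebibliography}

\end{document}
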